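# Sampling the Argmax Is Optimal up to Logarithmic Factors for Noise-Free Optimization of Every Finite Gaussian Process

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare simple Bayesian optimization rules with the best possible strategy for the given prior. Let $f$ be any Gaussian process (GP) on $N$ points with variances at most one. Let $\rho_n$ be the smallest expected simple regret attainable from $n$ adaptive, exact measurements of arbitrary linear functionals of $f$. We show that a tuning-free rule reaches expected simple regret $O(L\rho_n+\eta)$ after $O(nL^3)$ exact function evaluations, where $L=\log(N/\eta)$, for every $n$ and every $\eta\le1/2$. The rule samples from the posterior of the argmax, reweighted by the posterior standard deviation. Plain Thompson sampling has a similar guarantee at fixed confidence. With noise variance $\sigma^2$, its expected cumulative regret is at most $T\rho_n+\sigma\sqrt{nT}+n$ for every $n$, up to powers of $\log(NT)$. In contrast, on some priors EST, and GP-UCB with any positive multipliers, need exponentially many evaluations where polynomially many suffice. The upper bounds come from viewing optimization as estimation of the maximum value.

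## 1 Introduction

A GP prior determines an optimal way to search for a maximum. That strategy solves an intractable dynamic program, so in practice the next point is chosen by a simple rule. Most regret bounds for such rules involve the information gain $\gamma_T$, which measures the difficulty of learning the whole function. They do not say how far a rule is from the best strategy for the prior at hand.

Wang, Zhou and Jegelka [19] proposed to treat optimization as estimation. Their strategy EST estimates the maximum value, approximates the probability that each point is the argmax by treating function values as independent, and evaluates the most probable point. They showed that the result is an adaptively tuned GP-UCB or GP-PI. This raises a basic question: does the posterior of the argmax tell us where to evaluate, or could a strategy that plans ahead do much better?

We show that on a finite domain with exact evaluations, planning gains only logarithmic factors in the budget and in the accuracy. This holds for every prior, and even if the competitor may measure arbitrary linear functionals. With variances normalized to at most one, the results are as follows.

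- With exact evaluations, a reweighted form of Thompson sampling matches the competitor's expected simple regret, up to these factors and a small additive term (Theorem 3.1).
- With noise, the cumulative regret of plain Thompson sampling is controlled by the number of linear measurements needed to *optimize* $f$, in place of $\gamma_T$ (Theorem 3.2).
- At fixed confidence, Thompson sampling matches $n$ linear measurements of accuracy $\varepsilon$ using $n(1+\sigma^2/\varepsilon^2)$ evaluations, up to logarithmic factors in budget and accuracy (Theorem 3.3).
- The posterior of the argmax has to be sampled. Taking its mode, or using EST, can cost an exponential factor (Proposition 4.2).

The proofs follow the posterior expected maximum $\hat m$, the quantity that EST approximates. A successful optimizer learns the maximum value, so it must move $\hat m$. Convexity shows that a few measurements can do so only if a certain matrix has a few large eigenvalues. In that case, evaluating a random draw of the argmax is informative.

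**Related work.** Bounds of order $\sqrt{T\gamma_T}$, up to logarithms, are known for GP-UCB [15] and Thompson sampling [13]. Takeno et al. [16] obtain $O(\sqrt{T\gamma_T\log N})$ for Thompson sampling and for GP-PI with a sampled maximum as its target. For squared exponential and sufficiently smooth Matérn kernels, high-probability bounds of order $\tilde O(\sqrt T)$ hold for GP-UCB [8] and Thompson sampling [17]. Wüthrich et al. [20] prove near-optimality on large domains in a worst-case sense. Comparisons with the optimal policy are available under adaptive submodularity [7], which we do not assume. For $L_2$ approximation, function values can be nearly as powerful as general linear measurements [9]. Theorem 3.1 is a statement of that kind for adaptive optimization.

Several ingredients come from earlier work.

- Lemma 2.4 is a weighted version of the information argument of Russo and Van Roy [14]. They bound the rank of a matrix by the dimension of a linear model (see also [6]). Proposition 2.3 replaces this dimension by the competitor's budget.
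- Resampling what an algorithm has observed is the idea behind the decision-tree inequality of O'Donnell, Saks, Schramm and Servedio [12], which has been used to analyze greedy tree induction [2].
- The matrix $H$ below appears in analyses of Gaussian smoothing [1]. It is the analogue for the maximum of the convex influences of [4].
- Lemma A.1 uses an argument of Nazarov [11]. Related lower bounds on the fluctuations of Gaussian maxima are in [5].
- Sampling according to residual uncertainty resembles randomly pivoted Cholesky [3].

### 1.1 Background and Notation

Let $\mathfrak X$ have $N\ge2$ points and let $f\sim GP(\mu,k)$. The mean is arbitrary, the kernel may be singular, and $k(x,x)\le1$. We merge points whose values agree almost surely, so the maximizer $x^*$ is almost surely unique. Write $m=f(x^*)$.

In round $t$ we choose $x_t$ and observe $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. The case $\sigma=0$ is allowed. Given the data $\mathfrak D_t$, the posterior has mean $\mu_t$ and standard deviation $\sigma_t$, and we put $p_t(x)=\Pr[x^*=x\mid\mathfrak D_t]$. Let $\hat x_t$ maximize $\mu_t$. The simple and cumulative regrets are
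$$r_T=m-f(\hat x_T),\qquad R_T=\sum_{t=1}^T\big(m-f(x_t)\big).$$

A *linear strategy with budget $n$* makes $n$ measurements and then outputs a point $\hat x$. For each measurement it chooses $c\in\mathbb R^{\mathfrak X}$, using earlier answers and private randomness, and is told $\sum_xc_xf(x)$ exactly. Our benchmark is
$$\rho_n=\inf\ \mathbb E[m-f(\hat x)],$$
where the infimum is over these strategies. They include all strategies that use $n$ function evaluations.

We write $\phi$ and $Q$ for the standard normal density and upper tail. The letter $C$ denotes absolute constants, which may change from line to line. Given $\eta\in(0,1/2]$, set
$$L=\log(N/\eta),\qquad z=2\sqrt L,\qquad \tau=Ne^{-z^2/2}=\eta e^{-L}.$$
Then $L>1$, $NQ(z)\le\tau$, $2N\phi(z)\le\tau$ and $z\tau\le\eta$. No algorithm uses these quantities.

### 1.2 Existing methods for GP optimization

**GP-UCB** [15] maximizes $\mu_t(x)+\lambda_t\sigma_t(x)$.

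**GP-PI** [10] minimizes $(\theta_t-\mu_t(x))/\sigma_t(x)$ for a target $\theta_t$. **GP-EI** maximizes the posterior expectation of $(f(x)-\theta_t)_+$.

**EST** [19] is GP-PI with an estimate of $\mathbb E[m\mid\mathfrak D_t]$ as its target.

**Thompson sampling (TS)** [18] draws $x_{t+1}$ from $p_t$, by maximizing one posterior sample of $f$.

## 2 Optimization as estimation

In this section we fix one Gaussian law, which will later be a posterior, and drop the time index. Write
$$f(x)=\mu(x)+\langle a_x,g\rangle,\qquad g\sim\mathcal N(0,I),\qquad\sigma_x=|a_x|,\qquad p_x=\Pr[x^*=x].$$
We regard $m$ and $x^*$ as functions of $g$. Define
$$\hat m=\mathbb E\,m,\qquad \bar a=\sum_xp_xa_x,\qquad W=\sum_xp_x\sigma_x,\qquad\widetilde W=\sum_xp_x|a_x-\bar a|.$$
The expected regret of an independent draw from $p$ is
$$\Delta=\hat m-\sum_xp_x\mu(x)=\mathbb E\langle a_{x^*},g\rangle\ \ge\ \hat m-\max_x\mu(x).$$

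The first lemma says that once the maximum value is known accurately, a good point is known too. It is proved in the supplement.

**Lemma 2.1.** *Suppose $\sigma_x\le2$ for all $x$. For every real $c$,*
$$\Delta\le zW+\tau,\qquad W\le11z\,\mathbb E|m-c|+6\tau .$$
*In particular, $\hat m-\max_x\mu(x)\le44L\,\mathbb E|m-\hat m|+7\eta$.*

Next we ask how far measurements can move $\hat m$. Let
$$H=\mathbb E\big[g\,a_{x^*}^{\mathsf T}\big].$$
The convex function $v\mapsto\mathbb E\,m(g+v)$ has gradient $\mathbb E[a_{x^*}e^{\langle v,g\rangle-|v|^2/2}]$, so its Hessian at zero is $H^{\mathsf T}$. Hence $H$ is symmetric and positive semidefinite.

After adaptive linear measurements, exact or with independent Gaussian noise, the conditional law of $g$ is $\mathcal N(v,I-P)$. Here $v$ and $0\preceq P\preceq I$ are the same functions of the data as for a design fixed in advance. After $j$ exact measurements, $P$ is an orthogonal projection of rank at most $j$.

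**Lemma 2.2.** *If the conditional law of $g$ given the data is $\mathcal N(v,I-P)$, then*
$$\mathbb E[m\mid\text{data}]\ \ge\ \hat m+\langle\bar a,v\rangle-\operatorname{tr}(PH).$$

*Proof.* Given the data, draw $\xi\sim\mathcal N(0,P)$ independently of $g$, and set $u=g-v+\xi$. Conditionally on the data, $u\sim\mathcal N(0,I)$. Thus $u$ is independent of the data. Also $\mathbb E[\xi\mid u,\text{data}]=Pu$. The value of $f$ at the point $x^*(u)$ is at most $m(g)$, which gives
$$m(g)\ \ge\ m(u)+\langle a_{x^*(u)},\,v-\xi\rangle. \tag{1}$$
Take expectations given the data, and use $\mathbb E[\langle a_{x^*(u)},Pu\rangle\mid\text{data}]=\operatorname{tr}(PH)$. ∎

The matrix $H$ is computed before any measurement is made, although $v$ and $P$ are chosen adaptively. The bound is one-sided. That suffices, because a random variable's mean deviations above and below its mean are equal.

**Proposition 2.3.** *Suppose $\sigma_x\le1$ for all $x$. Consider a strategy that makes finitely many adaptive linear measurements, exact or with Gaussian noise, and outputs $\hat x$ with expected regret $r$. Append one exact measurement of $f(\hat x)-\sum_xp_xf(x)$, and let $I-P$ be the resulting covariance of $g$. Then*
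$$\widetilde W\le22z\big(r+\mathbb E\operatorname{tr}(PH)\big)+6\tau .$$
*For a linear strategy with budget $n\ge1$, we have $\operatorname{tr}(PH)\le\sqrt{2n}\,\|H\|_F$.*

*Proof.* Let $\tilde f=f-\sum_xp_xf(x)$ and $\tilde m=\max\tilde f$. This process has the same maximizer and the same matrix $H$ as $f$. Its feature vectors $a_x-\bar a$ have norm at most $2$ and average to zero under $p$. By Lemma 2.2,
$$\mathbb E[\tilde m\mid\text{data}]\ge\mathbb E\,\tilde m-\operatorname{tr}(PH).$$
The regret is $R=\tilde m-\tilde f(\hat x)\ge0$, and the data determine $\tilde f(\hat x)$. Therefore
$$\tilde m\ \ge\ \tilde f(\hat x)=\mathbb E[\tilde m\mid\text{data}]-\mathbb E[R\mid\text{data}]\ \ge\ \mathbb E\,\tilde m-\operatorname{tr}(PH)-\mathbb E[R\mid\text{data}].$$
Both subtracted terms are nonnegative, so
$$\mathbb E|\tilde m-\mathbb E\,\tilde m|=2\,\mathbb E(\mathbb E\,\tilde m-\tilde m)_+\le2\big(r+\mathbb E\operatorname{tr}(PH)\big).$$
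Now apply Lemma 2.1 to $\tilde f$. The last claim follows from Cauchy–Schwarz and $\|P\|_F^2\le n+1$. ∎

### 2.1 Connection to Thompson sampling

We analyze TS together with a weighted variant (WTS) for exact evaluations.

> **Algorithm 1: TS / WTS**
>
> For $t=0,1,2,\dots$:
> 1. Compute the posterior given $\mathfrak D_t$.
> 2. Draw $x_{t+1}$ with probability proportional to $p_t(x)$ for TS, or to $p_t(x)\sigma_t(x)$ for WTS.
> 3. Evaluate $f$ at $x_{t+1}$ and add the result to the data.

If all WTS weights vanish, the maximizer is known and we draw from $p_t$.

Proposition 2.3 says that $\|H\|_F$ is large whenever a short strategy could reduce the regret substantially. The next lemma turns a large $\|H\|_F$ into progress. Put $s_t(x)^2=\sigma^2+\sigma_t(x)^2$ and define the weighted entropy
$$V_t^{\beta}=\sum_yp_t(y)\,s_t(y)^\beta\log\frac1{p_t(y)} .$$
From now on, $H_t$, $W_t$, $\widetilde W_t$ and $\Delta_t$ refer to the posterior given $\mathfrak D_t$.

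**Lemma 2.4.** *For TS with $\sigma\ge0$,*
$$\|H_t\|_F^2\le2\big(V_t^2-\mathbb E[V^2_{t+1}\mid\mathfrak D_t]\big).$$
*For WTS with $\sigma=0$,*
$$\|H_t\|_F^2\le2W_t\big(V^1_t-\mathbb E[V^1_{t+1}\mid\mathfrak D_t]\big).$$
*Both differences are nonnegative. The superscript on $V$ is the index $\beta$.*

*Proof.* Drop the index $t$ and consider only points with $p_x>0$. Let $b_y=\mathbb E[g\mid x^*=y]$, so that $H=\sum_yp_yb_ya_y^{\mathsf T}$.

Suppose $x$ is evaluated. Let $K_{xy}$ be the Kullback–Leibler divergence of the law of the observation given $x^*=y$ from its unconditional law. The latter is Gaussian with variance $s_x^2$, and the two means differ by $\langle a_x,b_y\rangle$. For $s_x>0$, the Donsker–Varadhan formula with a linear test function gives
$$K_{xy}\ge\frac{\langle a_x,b_y\rangle^2}{2s_x^2}.$$
By Bayes' rule, $K_{xy}$ is the expected decrease of $\log(1/p(y))$ given $x^*=y$. The weights $s_y$ cannot increase. So evaluating $x$ decreases $V^\beta$ by at least $\sum_yp_ys_y^\beta K_{xy}$ in expectation.

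Since $H$ is symmetric,
$$\|H\|_F^2=\operatorname{tr}H^2=\sum_{x,y}p_xp_y\langle a_x,b_y\rangle\langle a_y,b_x\rangle .$$
Terms with $s_xs_y=0$ vanish. For the other terms,
$$\langle a_x,b_y\rangle\langle a_y,b_x\rangle\le\tfrac12(s_y/s_x)^\beta\langle a_x,b_y\rangle^2+\tfrac12(s_x/s_y)^\beta\langle a_y,b_x\rangle^2 .$$
Summing gives
$$\|H\|_F^2\le2\sum_xp_xs_x^{2-\beta}\sum_yp_ys_y^\beta K_{xy}.$$
For $\beta=2$ the outer weights are the TS probabilities. For $\beta=1$ and $\sigma=0$ they are $W$ times the WTS probabilities. ∎

## 3 Regret Bounds

The following theorems hold for every prior in the setting of Section 1.1 and every integer $n\ge1$.

**Theorem 3.1.** *Let $\sigma=0$, $\eta\in(0,1/2]$ and $L=\log(N/\eta)$. After $T\ge CnL^3$ evaluations, WTS satisfies*
$$\mathbb E\,r_T\le C\,(L\rho_n+\eta).$$

**Theorem 3.2.** *Let $\sigma\ge0$, $T\ge1$ and $L=\log(2NT)$. Then TS satisfies*
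$$\mathbb E\,R_T\le C\Big(L\,T\rho_n+L^{3/2}\sigma\sqrt{nT}+L^{7/2}n\Big).$$

**Theorem 3.3.** *Let $\sigma\ge0$, $\varepsilon,\delta\in(0,1/2]$ and $L=\log(N/(\varepsilon\delta))$. Suppose some linear strategy with budget $n$ has regret at most $\varepsilon$ with probability at least $1-\delta$. If*
$$T\ge n\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\frac{L^{10}}{\delta^2},$$
*then TS satisfies $\Pr[r_T>72L\varepsilon]\le C\delta$.*

We prove the first two theorems here and the third in the supplement.

Fix a linear strategy with budget $n$ and expected regret $r$. It suffices to prove both bounds with $r$ in place of $\rho_n$. Put $w_t=\mathbb E\,W_t=\mathbb E\,\sigma_t(x^*)$, which is nonincreasing, and $\tilde w_t=\mathbb E\,\widetilde W_t$.

Imagine running the fixed strategy on $f$ while ignoring $\mathfrak D_t$. Its conditional expected regret given $\mathfrak D_t$ averages to $r$. Applying Proposition 2.3 to the posterior and averaging gives
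$$\tilde w_t\le22z\big(r+\sqrt{2n}\;\mathbb E\|H_t\|_F\big)+6\tau. \tag{2}$$
Next let $\iota_t=\log(1/p_t(x^*))$. We have $\mathbb E\,\iota_t\le\log N$ and $\Pr[\iota_t>s]\le Ne^{-s}$. The latter implies $\mathbb E(\iota_t-2L)_+\le\tau$. Since $\sigma_t\le1$,
$$\mathbb E[\sigma_t(x^*)\,\iota_t]\le2Lw_t+\tau. \tag{3}$$

*Proof of Theorem 3.1.* We first show that $w_{t+1}\le3\tilde w_t$. Condition on $\mathfrak D_t$, assume $W>0$ (otherwise $W_{t+1}=0$), and put $\tilde\sigma_x=|a_x-\bar a|$. After an exact evaluation at $x$, the standard deviation at $y$ is at most $\min(\sigma_y,\tilde\sigma_x+\tilde\sigma_y)$. The query is conditionally independent of $x^*$. Using $\sigma_x\le|\bar a|+\tilde\sigma_x$ and $|\bar a|\le W$,
$$\mathbb E[\sigma_{t+1}(x^*)\mid\mathfrak D_t]\le\frac1W\sum_{x,y}p_xp_y(|\bar a|+\tilde\sigma_x)\min(\sigma_y,\tilde\sigma_x+\tilde\sigma_y)\le\frac{2|\bar a|\widetilde W+\widetilde WW}{W}\le3\widetilde W .$$

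Let $U_t=\mathbb E\,V^1_t$. By (3), $U_t\le2Lw_t+\tau$. Lemma 2.4 and Cauchy–Schwarz give $\mathbb E\|H_i\|_F\le\sqrt{2w_i(U_i-U_{i+1})}$. Over a block of $\ell$ rounds,
$$\frac1\ell\sum_{i=t}^{t+\ell-1}\mathbb E\|H_i\|_F\le\sqrt{2w_tU_t/\ell}\le2\sqrt{L/\ell}\,(w_t+\tau).$$
For every $i$ in the block, $w_{t+\ell}\le w_{i+1}\le3\tilde w_i$. Averaging (2) over the block yields
$$w_{t+\ell}\le C(\sqrt L\,r+\tau)+CL\sqrt{n/\ell}\,(w_t+\tau).$$
Choose $\ell=O(nL^2)$ so that the coefficient of $w_t+\tau$ is at most $1/2$. We have $w_0\le1$ and $2^{-3L}\le\tau$. So after $\lceil3L\rceil$ blocks, and at all later times $T$,
$$w_T\le C(\sqrt L\,r+\tau).$$
By Lemma 2.1, $\mathbb E\,r_T\le\mathbb E\,\Delta_T\le zw_T+\tau\le C(Lr+\eta)$. ∎

*Proof of Theorem 3.2.* Take $\eta=1/(2T)$. For $t\ge1$ define
$$A_t=\frac1t\sum_{i=t}^{2t-1}\tilde w_i,\qquad\psi_t=\sqrt L\,r+\tau+L\sigma\sqrt{n/t}+L^2n/t .$$
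Let $U_t=\mathbb E\,V^\beta_t$ with $\beta=2$. By (3), $U_t\le L\sigma^2+2Lw_t+\tau$. By Lemma 2.4, the average of $\mathbb E\|H_i\|_F$ over $t\le i<2t$ is at most $\sqrt{2U_t/t}$. Then (2) and the inequality of arithmetic and geometric means give
$$A_t\le22zr+6\tau+CL\sqrt{n(\sigma^2+w_t+\tau)/t}\le C_1\psi_t+w_t/8 \tag{4}$$
for an absolute constant $C_1$.

Let $d_i(x,y)$ be the standard deviation of $f(x)-f(y)$ given $\mathfrak D_i$. It is nonincreasing in $i$. Given $\mathfrak D_{2t}$, the average of $f(x_{t+1}),\dots,f(x_{2t})$ has standard deviation at most $\sigma/\sqrt t$. Indeed, the posterior covariance is that of a fixed design, for which the average of the observations has this error. So for every $y$,
$$\sigma_{2t}(y)\le\frac1t\sum_{i=t}^{2t-1}d_i(y,x_{i+1})+\frac{\sigma}{\sqrt t}.$$
Put $y=x^*$. Given $\mathfrak D_i$, both $x^*$ and $x_{i+1}$ have law $p_i$, so $\mathbb E\,d_i(x^*,x_{i+1})\le2\tilde w_i$. With (4),
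$$w_{2t}\le2A_t+\sigma/\sqrt t\le(2C_1+1)\psi_t+w_t/4 .$$
Since $w_1\le\psi_1$ and $\psi_t\le2\psi_{2t}$, induction gives $w_t\le4(2C_1+1)\psi_t$ whenever $t$ is a power of two. For these $t$, (4) gives $A_t\le C\psi_t$.

The quantity $\Delta$ is the same for $f$ and for the process $\tilde f$ in Proposition 2.3. Lemma 2.1 therefore bounds the expected regret of round $i+1$ by $z\tilde w_i+\tau$. Using $\tilde w_0\le2$ and summing over powers of two,
$$\mathbb E\,R_T\le T\tau+2z+Cz\sum_{t=2^j\le T}t\,\psi_t\le C\Big(LTr+L^{3/2}\sigma\sqrt{nT}+L^{7/2}n\Big).\qquad∎$$

Theorem 3.2 contains the information-gain bound up to logarithms. Fix $\sigma>0$ and let $\gamma_T$ be the largest information gain of $T$ evaluations, with repetitions allowed. Choose $T$ points greedily by largest posterior variance. By [15, Lemmas 5.3 and 5.4], all final variances are at most $C_\sigma\gamma_T/T$, where $C_\sigma=2/\log(1+\sigma^{-2})$.

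Let $\Lambda=\sigma^{-2}\sum_ta_{x_t}a_{x_t}^{\mathsf T}$. Since $\frac12\log\det(I+\Lambda)\le\gamma_T$, at most $3\gamma_T$ eigenvalues of $\Lambda$ exceed one. Measuring $g$ along their eigenvectors leaves covariance at most $2(I+\Lambda)^{-1}$. Hence $\rho_n\le2\sqrt{C_\sigma\gamma_T\log N/T}$ for $n\ge3\gamma_T$, and Theorem 3.2 gives $\tilde O(\sqrt{T(1+\gamma_T)})$. Section 4.2 shows that it can give much more.

## 4 Examples

### 4.1 The cost of noise

The term $\sigma\sqrt{nT}$ cannot be improved beyond logarithms by any strategy.

**Proposition 4.1.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $s\in(0,1]$, and let $f$ consist of $n$ independent $\mathcal N(0,s^2)$ values, so that $\rho_n=0$. Every strategy with*
$$T\le c\,n(1+\sigma^2/s^2)/\log n$$
*evaluations has expected simple regret at least $cs/\sqrt{\log n}$.*

*Proof.* Apply Proposition 2.3 to $f/s$ with $\eta=1/2$. The $a_x$ are the standard basis vectors, $\widetilde W=\sqrt{1-1/n}$ and $\tau=1/(4n)$. The matrix $H$ is invariant under permutations, annihilates the all-ones vector, and has trace at most $\sqrt{2\log n}$. Its operator norm is therefore at most $\sqrt{2\log n}/(n-1)$.

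If $g$ has covariance $\Sigma\preceq I$, an evaluation at $x$ lowers $\operatorname{tr}\Sigma$ by
$$\frac{|\Sigma a_x|^2}{\sigma^2/s^2+a_x^{\mathsf T}\Sigma a_x}\le\frac1{1+\sigma^2/s^2}.$$
The appended measurement lowers it by at most one. So for large $n$, a strategy with expected regret $r$ satisfies
$$\frac12\le44\sqrt{\log2n}\left(\frac rs+\frac{\sqrt{2\log n}}{n-1}\Big(1+\frac{T}{1+\sigma^2/s^2}\Big)\right).$$
For small $c$ and large $n$, the second term contributes at most $1/4$. ∎

Take $s=\sigma\sqrt{cn/(T\log n)}$ when this lies in $(0,1]$. Since a strategy may output a uniformly chosen past query, every strategy then has $\mathbb E\,R_T=\Omega(\sigma\sqrt{nT}/\log n)$.

### 4.2 No tuning replaces sampling

Let $\mathfrak X$ consist of the cube $\{-1,1\}^d$ and $K=\lfloor e^{d/50}\rfloor$ isolated points. On the cube let $f(x)=\langle x,g\rangle/(2\sqrt d)$, with $g\sim\mathcal N(0,I_d)$. At the isolated points let the values be independent standard normals, independent of $g$. The prior is centered and $\log N=O(d)$.

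**Proposition 4.2.** *Let $d$ be sufficiently large and $\sigma\ge0$. Then $\rho_d\le e^{-d/100}$. Each of the following rules has expected regret at least $\sqrt d/6$ in every round $T\le K$, and so does any recommendation based on its first $T$ observations:*

- *GP-UCB with arbitrary data-dependent $\lambda_t>0$;*
- *GP-PI with arbitrary data-dependent positive targets, including EST;*
- *GP-EI with arbitrary targets;*
- *the rule that maximizes the exact probability $p_t(x)$.*

*Proof.* The maximum over the cube is $m'=\|g\|_1/(2\sqrt d)$. It has mean $\sqrt{d/(2\pi)}>0.398\sqrt d$ and is $\frac12$-Lipschitz in $g$. Gaussian concentration gives $\Pr[m'<\mathbb E\,m'-s]\le e^{-2s^2}$. Measuring $g$ takes $d$ measurements and reveals the best cube point. Hence, for large $d$,
$$\rho_d\le K\phi(0.3\sqrt d)+\mathbb E(0.3\sqrt d-m')_+\le e^{-d/100}.$$

We show by induction that none of the listed rules evaluates a cube point in its first $K$ rounds. Suppose it has not done so yet. Then every cube point has mean $0$ and standard deviation $1/2$. Some isolated point is unevaluated and has mean $0$ and standard deviation $1$. The first three rules strictly prefer that point to every cube point.

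For the fourth rule, symmetry gives $p_t(x)\le2^{-d}$ on the cube. The unevaluated point exceeds $m'$ with probability at least $Q(\sqrt d/2)/2$. So some isolated point has $p_t(x)\ge Q(\sqrt d/2)/(2K)>2^{-d}$.

The data are thus independent of $g$. Any point chosen from them has expected value at most $\sqrt{2\log(K+1)}\le0.2\sqrt d+2$, whereas $\mathbb E\,m>0.398\sqrt d$. ∎

On this prior, Theorem 3.1 with $\eta=e^{-d}$ shows that WTS reaches expected regret $O(de^{-d/100})$ after $O(d^4)$ exact evaluations. For $T\le e^{d/100}$, Theorem 3.2 gives $\mathbb E\,R_T=O(d^2\sigma\sqrt T+d^{9/2})$ for TS. Over the same range $\gamma_T$ is linear in $T$ for fixed $\sigma>0$.

## 5 Discussion

**What the logarithms cost.** Theorems 3.1 and 3.3 lose a factor $L$ in accuracy. They are informative when the competitor reduces the initial regret by more than this factor. The factor $\log N$ in Lemma 2.1 is necessary. For independent standard normals, the regret has order $\sqrt{\log N}$, while the maximum fluctuates on the scale $1/\sqrt{\log N}$. We do not know whether every rule must incur this loss. Also, $L$ contains the logarithm of the target accuracy, which matters when $\rho_n$ decays exponentially.

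**Noise.** Optimality for each prior is claimed only for simple regret, with exact evaluations or, in Theorem 3.3, with $\sigma=O(\varepsilon)$. Proposition 4.1 shows that the noise term is tight in the worst case over priors. It does not show that TS has optimal cumulative regret for each prior.

**Discretization.** Suppose $f$ is a continuous GP on a compact set. Let $S$ be a finite grid with a rounding map $x\mapsto[x]$, and let $\zeta=\mathbb E\sup_x|f(x)-f([x])|$. The process is a linear function of its grid values plus an independent remainder. A linear strategy on $S$ can draw its own copy of the remainder and so simulate any linear strategy on the full domain. Thus the benchmark on $S$ exceeds the benchmark on the full domain by at most $\zeta$. Running Algorithm 1 on $S$ loses at most a further $\zeta$ per round. For differentiable $f$, this lets the competitor observe gradients, at one measurement per coordinate.

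**Computation.** TS needs one posterior sample per round. WTS can draw from $p_t$ and accept $x$ with probability $\sigma_t(x)$, which takes $1/W_t$ draws on average. When that number is large, Lemma 2.1 shows that the current regret is already small.

## 6 Conclusion

For every GP on a finite set, sampling from the posterior of the argmax is nearly as effective for noise-free optimization as any adaptive sequence of linear measurements, with logarithmic losses in budget and accuracy. The reason is that an optimizer must also estimate the maximum value, and convexity limits how quickly that estimate can move. The same argument replaces the information gain in the regret bound for Thompson sampling by the complexity of the optimization problem itself.

# Supplement

## A Proofs

### A.1 Proofs from Section 2

**Lemma A.1.** *Let $G$ be the maximum of at most $N$ jointly Gaussian variables with unit variances and arbitrary means. Then $G$ has a density, and $S(s)=\Pr[G>s]$ satisfies*
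$$S(s-h)+\tau\le e^{2zh}\big(S(s)+\tau\big)\qquad\text{for all }s\in\mathbb R,\ h\ge0 .$$

*Proof.* Call the variables $X_j$, their means $\nu_j$ and their correlations $\kappa_{ij}$. Delete duplicates, so that ties have probability zero. The variables $X_i-\kappa_{ij}X_j$ are jointly independent of $X_j$. Let $F_j(s)$ be the event that $X_i-\kappa_{ij}(X_j-s)\le s$ for all $i$. Then $G$ has density
$$-S'(s)=\sum_j\phi(s-\nu_j)\Pr[F_j(s)].$$

On $F_j(s)\cap\{X_j>s\}$ we have $X_i\le s+\kappa_{ij}(X_j-s)\le X_j$ for all $i$. These events are therefore almost surely disjoint and contained in $\{G>s\}$. Hence
$$\sum_jQ(s-\nu_j)\Pr[F_j(s)]\le S(s).$$
If $s-\nu_j\le z$, use the Mills ratio bound $\phi(t)\le(t_++1)Q(t)$. Otherwise use $\phi(s-\nu_j)\le\phi(z)$. This gives $-S'\le(z+1)S+N\phi(z)\le2z(S+\tau)$. Integrating proves the claim. ∎

A maximum over an empty set is taken to be $-\infty$. The inequality then holds trivially.

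*Proof of Lemma 2.1.* For $\sigma_x>0$ let $Z_x=\langle a_x,g\rangle/\sigma_x$. Then
$$\langle a_{x^*},g\rangle\le z\sigma_{x^*}+2\sum_x(Z_x-z)_+ .$$
Since $\mathbb E(Z_x-z)_+\le\phi(z)$, we get $\Delta\le zW+\tau$.

Fix $s\in(0,2)$ and $h=1/(4z)$, and let $G=\max_{x:\,\sigma_x>s}(f(x)-c)/\sigma_x$. If $\sigma_{x^*}>s$, then either $m<c-sh$ or $G\ge-h$. If $G>h$, then $m>c+sh$. By Lemma A.1,
$$\Pr[\sigma_{x^*}>s]\le\Pr[m<c-sh]+e\big(\Pr[m>c+sh]+\tau\big)\le e\Pr[|m-c|>sh]+e\tau .$$
Integrating over $s\in(0,2)$ gives $W\le4ez\,\mathbb E|m-c|+2e\tau$. The last assertion follows from $z^2=4L$ and $z\tau\le\eta$. ∎

### A.2 Proofs from Section 3

It remains to prove Theorem 3.3. Take $\eta=\varepsilon\delta$ and $\varepsilon_0=\varepsilon/z$. For a Gaussian law with $\sigma_x\le1$, define
$$Y=\{x:\sigma_x>\varepsilon_0\},\qquad e_x=a_x/\sigma_x\ \ (x\in Y),\qquad B=\sum_{x\in Y}p_x\,e_xe_x^{\mathsf T}.$$
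The following is a tail version of Proposition 2.3.

**Lemma A.2.** *Suppose a linear strategy with budget $n$ has regret above $\varepsilon$ with probability $\delta'$ under this law. If $x_0$ maximizes $\mu$, then*
$$\Pr[m-f(x_0)>36L\varepsilon]\le C\big(\delta'+\tau+L^4\sqrt n\,\|B\|_F\big).$$

*Proof.* Let $c$ be a median of $m$. Then $\mu(x)\le c$ for every $x$. Put
$$\theta=c+2\varepsilon,\qquad q=\Pr[m>\theta],\qquad J=\lceil\log_2(1/\varepsilon_0)\rceil\le CL,\qquad h=\frac1{8zJ}.$$
Let $E$ be the set of $g$ for which $x^*\in Y$ and $m>c+\varepsilon+h\sigma_{x^*}$.

*Step 1: bounding $\Pr[E]$.* Run the strategy and append a measurement of $f(\hat x)$. Construct $u$ and $\xi$ as in Lemma 2.2. Here $P$ is a projection of rank at most $n+1$, so $\xi=Pu$. Put $y=x^*(u)$.

The event $\{f(\hat x)\le c\}$ has probability at least $1/2$. It is determined by the data, so it is independent of $u$. Suppose it occurs, $u\in E$, and the strategy's regret is at most $\varepsilon$. Then $m(g)\le c+\varepsilon$, and (1) forces $\langle e_y,Pu-v\rangle>h$. Therefore
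$$\tfrac12\Pr[E]\le\delta'+\Pr\big[y\in Y,\ |\langle e_y,v\rangle|>h/2\big]+\Pr\big[y\in Y,\ \langle Pe_y,u\rangle>h/2\big].$$

The law of total covariance gives $\mathbb E\,vv^{\mathsf T}=\mathbb E\,P$. Since $y$ has law $p$ and is independent of the data,
$$\mathbb E\big[\langle e_y,v\rangle^2;\,y\in Y\big]=\mathbb E\big[|Pe_y|^2;\,y\in Y\big]=\mathbb E\operatorname{tr}(PB)\le\sqrt{2n}\,\|B\|_F .$$
Outside an event of probability at most $\tau$, we have $\langle Pe_x,u\rangle\le z|Pe_x|$ for all $x\in Y$. Markov's inequality and $z^2/h^2\le CL^4$ now give
$$\Pr[E]\le2\delta'+2\tau+CL^4\sqrt n\,\|B\|_F. \tag{5}$$

*Step 2: bounding $q$.* Outside an event of probability at most $\tau$, every $x\notin Y$ has $f(x)\le c+\varepsilon$. So apart from that event and $E$, the event $\{m>\theta\}$ requires $x^*\in Y$ and $\theta<m\le\theta+h\sigma_{x^*}$.

For $1\le j\le J$, let $G_j$ be the maximum of $(f(x)-\theta)/\sigma_x$ over the points with $2^{-j}<\sigma_x\le2^{1-j}$. These classes cover $Y$. In the remaining case, $0<G_j\le2h$ for the class containing $x^*$. Since $\Pr[G_j>0]\le q$, Lemma A.1 gives
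$$\Pr[0<G_j\le2h]\le(1-e^{-4zh})(q+\tau)\le4zh(q+\tau).$$
Summing over $j$ gives $q\le\tau+\Pr[E]+(q+\tau)/2$, that is,
$$q\le2\Pr[E]+3\tau. \tag{6}$$

*Step 3: from $q$ to regret.* We claim that
$$\Pr[m-f(x_0)>36L\varepsilon]\le20(q+\tau).$$
We may assume $q+\tau<1/20$. Let $G$ be the maximum of $(f(x)-c)/\sigma_x$ over the points with $\sigma_x>4z\varepsilon$. If $G>1/(2z)$, then $m>\theta$. By Lemma A.1, $\Pr[G\ge0]\le e(q+\tau)<1/7$.

Since $\Pr[m\ge c]\ge1/2$, with probability greater than $\tau$ some point with $\sigma_x\le4z\varepsilon$ has $f(x)\ge c$. By a union bound, this forces $\mu(x_0)\ge c-4z^2\varepsilon$. Hence
$$0\le\theta-\mu(x_0)\le18L\varepsilon .$$
By symmetry of the normal law,
$$\Pr[f(x_0)<2\mu(x_0)-\theta]=\Pr[f(x_0)>\theta]\le q.$$
So with probability at least $1-2q$, we have $m-f(x_0)\le2(\theta-\mu(x_0))\le36L\varepsilon$. This proves the claim, and (5) and (6) complete the proof. ∎

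*Proof of Theorem 3.3.* Let $Y_t$ and $B_t$ be defined from the posterior given $\mathfrak D_t$. The quantity
$$\Gamma_t=\log\max\{\sigma_t(x^*),\ \varepsilon_0/2\}$$
is nonincreasing, and its total decrease is at most $\log(2/\varepsilon_0)\le CL$.

Suppose $x_{t+1}=x$ and $x^*=y$, with $x,y\in Y_t$. Then $\sigma_{t+1}(y)^2=(1-\alpha)\sigma_t(y)^2$, where
$$\alpha=\frac{\langle e_x,e_y\rangle^2\,\sigma_t(x)^2}{\sigma_t(x)^2+\sigma^2}\ \ge\ \frac{\langle e_x,e_y\rangle^2}{1+\sigma^2/\varepsilon_0^2}.$$
In this case $\Gamma_t-\Gamma_{t+1}\ge\min(\alpha/2,\log2)=\alpha/2$. Given $\mathfrak D_t$, the points $x_{t+1}$ and $x^*$ are independent with law $p_t$. Therefore
$$\mathbb E[\Gamma_t-\Gamma_{t+1}\mid\mathfrak D_t]\ge\frac{\|B_t\|_F^2}{2(1+\sigma^2/\varepsilon_0^2)} .$$
Since $\varepsilon_0^2=\varepsilon^2/(4L)$, there is a deterministic $t<T$ with
$$\mathbb E\|B_t\|_F^2\le CL^2(1+\sigma^2/\varepsilon^2)/T.$$

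Apply Lemma A.2 to the posterior at this time, running the given linear strategy without regard to $\mathfrak D_t$. Its conditional failure probability averages to at most $\delta$. Using $\tau\le\delta$ and the assumption on $T$,
$$\Pr[r_t>36L\varepsilon]\le C\Big(\delta+L^5\sqrt{n(1+\sigma^2/\varepsilon^2)/T}\Big)\le C\delta .$$

Finally we pass from $t$ to $T$. Given $\mathfrak D_T$, the difference $f(\hat x_t)-f(\hat x_T)$ is Gaussian with nonpositive mean. So for every $s>0$,
$$\Pr[f(\hat x_t)-f(\hat x_T)>s]\le\Pr[f(\hat x_T)-f(\hat x_t)>s]\le\Pr[r_t>s].$$
Thus $\Pr[r_T>2s]\le2\Pr[r_t>s]$. Taking $s=36L\varepsilon$ proves the theorem. ∎
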